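# On the Exponential Advantage of Spectral Descent for Imbalanced Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare groups are often hidden in training data, and the optimizer sees only the total loss. We ask how many iterations are needed to fit every group of mass at least $\psi$. For a linear layer with square loss and at least as many outputs as the rank of its features, we prove that spectral descent (Muon without momentum) needs $O(\log^2(1/\psi))$ iterations. The bound holds for all features, labels, sample weights and initializations. It depends on neither dimension nor conditioning, and the learning rates are fixed in advance. On the same class of problems, gradient descent, sign descent and AdamW need $\Omega(\psi^{-1/3})$ iterations under every schedule. Spectral descent itself needs $\Omega(\psi^{-1/2})$ iterations with a constant rate, and $\Omega(\log(1/\psi))$ with any prescribed schedule. The mechanism is specific to discrete time: two spectral steps of equal size perform a reflected proximal step, and never increase the loss, however large they are.

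## 1 Introduction

A small training loss can conceal a poor fit on rare words, subclasses or subpopulations. When these groups are unlabelled they cannot be reweighted, and their fit depends on the optimizer. Gradient descent learns them late (Bachoc et al., 2025; Kunstner et al., 2024), while Adam and Muon often do better.

Lezane et al. (2026) study this question for an optimizer that observes only the aggregate loss. They model optimizers by flows and bound the time at which a flow enters a *minority aware zone*, where some minority of amplitude $\psi$ can be favored. Their bounds are of order $\psi^{-2}$ for gradient descent, $\psi^{-1}$ for both sign and spectral descent, and $\log(1/\psi)$ for Newton descent. They leave three tasks open: treating actual algorithms, finding a sharper marker of minority learning, and explaining the differences between rescaled optimizers. We address all three for a linear layer.

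**From flows to iterations.** We count iterations, so no comparison of clocks is needed. Our marker is the prediction error of the worst group of mass at least $\psi$. We compare optimizers through upper and lower bounds that apply to the same problems.

**Known guarantees for spectral descent.** Spectral descent (Carlson et al., 2015) replaces the gradient by its polar factor and is the core of Muon (Jordan et al., 2024). Its benefit under imbalance has been proved for jointly diagonalizable moments or orthonormal embeddings (Vasudeva et al., 2025; Wang et al., 2025). Closest to our work, Ma et al. (2026) obtain rates free of the condition number for matrix factorization and a linear in-context model, along with lower bounds for sign descent. Their analysis separates the dynamics into scalar sequences. For general features, Davis and Drusvyatskiy (2025) compare the progress of single steps, and Gonon et al. (2026) stress that the discrete dynamics is not fully understood even on quadratics. We know of no earlier polylogarithmic bound for spectral descent on least squares with arbitrary covariance and initialization. Gradient methods attain such bounds when the spectrum has a bounded number of narrow clusters (Kelner et al., 2022), which excludes heavy-tailed frequencies.

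**Main results.** Let the features lie in the unit ball, and let $D$ bound the initial distance to the minimizer. With an explicit schedule, spectral descent brings the gradient norm below $2^{-n}D$ in

$$2n^2+12n$$

steps (Theorem 4.1). It therefore fits all groups of mass at least $\psi$ in $O(\log^2(1/\psi))$ steps. Coordinatewise optimizers and methods that stay in the span of their gradients need a power of $1/\psi$ (Theorem 4.4). Thus sign and spectral descent, whose continuous-time bounds have the same order in $\psi$, are exponentially far apart as algorithms. The rate must vary, and at least one logarithm is necessary (Theorem 4.5).

**Two explicit steps make an implicit one.** The proof rests on an exact identity for two consecutive steps of the same size. A pair of steps large enough to move a rare group cannot increase the error along any principal direction of the data. We can therefore sweep through all scales of the learning rate. Cycling through geometrically spaced parameters is the classical idea of Peaceman and Rachford (1955), whose method solves linear systems at each step. Here the polar factor plays that role. Exponentially increasing rates with restarts were studied for gradient descent by Clément and Steinerberger (2026).

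## 2 A model of imbalance for a linear layer

**Hidden groups.** We are given finitely many samples $(x_i,y_i)\in\mathbb R^b\times\mathbb R^a$, with weights $p_i>0$ that sum to one. A *group* is any nonempty set $I$ of indices, and its *mass* is $p(I)=\sum_{i\in I}p_i$. Groups may overlap, and none is revealed to the optimizer.

**a) Rare tokens.** Here $x_i$ is an arbitrary embedding of a context and $y_i$ encodes the next token. Under a Zipf law, the rarest token has a mass polynomially small in the vocabulary size.

**b) Associative memories.** A square matrix stores values $y_i$ under correlated keys $x_i$, which occur with unequal frequencies.

**c) Hidden subclasses.** The $x_i$ are frozen network features, and $I$ collects the samples produced under a rare acquisition condition.

**The loss.** For $\Theta\in\mathbb R^{a\times b}$, set

$$L(\Theta)=\frac12\sum_i p_i\|\Theta x_i-y_i\|_2^2,\qquad H=\sum_i p_i\,x_ix_i^\top .$$

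**Assumption 2.1 (Layer assumptions).** We have $\|x_i\|_2\le1$ for all $i$, $H\succ0$, and $a\ge b$.

The first two conditions are normalizations: rescale the features and restrict $\Theta$ to their span. They give $\|H\|_F\le\operatorname{tr}H\le1$. The third is a real condition, discussed in Remark 4.1.

Let $\Theta_\star$ be the minimizer of $L$. We use the Frobenius inner product and write $|A|=(A^\top A)^{1/2}$. For symmetric $X$, we put $X_+=(X+|X|)/2$. To each $\Theta$ we attach

$$E=\Theta-\Theta_\star,\qquad G=\nabla L(\Theta)=EH,\qquad S=|G|.$$

Subscripts and primes on $\Theta$ carry over to $E$, $G$ and $S$.

**Definition 2.1 (Group error).** The error of a group $I$ is

$$\mathcal E_I(\Theta)=\frac1{p(I)}\sum_{i\in I}p_i\|\Theta x_i-\Theta_\star x_i\|_2^2 .$$

It compares the current predictions on $I$ with those of the fully trained layer. If the labels are realizable, it is the mean squared error on $I$. Extending the sum to all samples gives

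$$\mathcal E_I(\Theta)\le\frac{\langle E,G\rangle}{p(I)}\le\frac{\|E\|_F\,\|G\|_F}{p(I)}.\tag{1}$$

## 3 Learning process and paired steps

Assumption 2.1 is in force throughout this section. All proofs are in Appendix B.

### 3.1 Learning with spectral descent

A *polar factor* of $G$ is a matrix $Q\in\mathbb R^{a\times b}$ with $Q^\top Q=I_b$ and $G=Q|G|$. One exists because $a\ge b$, and it maximizes $\langle G,\cdot\rangle$ over the unit ball of the spectral norm $\|\cdot\|_{\rm sp}$. *Spectral descent* with rates $\eta_k\ge0$ is

$$\Theta_{k+1}=\Theta_k-\eta_kQ_k,\qquad Q_k\text{ any polar factor of }G_k.\tag{2}$$

If $G_k$ has rank $b$, then $Q_k$ is unique and equals the matrix $UV^\top$ from its compact singular value decomposition.

**Lemma 3.1 (One step).** *For every choice of polar factors,*

$$S_{k+1}=|S_k-\eta_kH|.\tag{3}$$

*For any prescribed rates and Lebesgue almost every $\Theta_0$, all the $G_k$ have rank $b$.*

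The results on (2) therefore also hold for the usual $UV^\top$ update, from almost every initialization.

### 3.2 Paired steps

In general $S$ and $H$ do not commute, and (3) does not split into scalar recursions. Two equal steps nevertheless have a simple effect.

**Theorem 3.2 (Stability at every learning rate).** *Let $\Theta''$ be obtained from $\Theta$ by two steps with the same rate $\eta>0$, and put $P=(S-\eta H)_+$. Then*

$$S''=|2P-S|,\qquad (S'')^2=S^2-2\eta\,(PH+HP).\tag{4}$$

*Consequently $\|E''v\|_2\le\|Ev\|_2$ for every eigenvector $v$ of $H$, and none of $\|E\|_F$, $L$ and $\|G\|_F$ increases. Moreover, viewing $G''$ as a function of $\eta$,*

$$\int_0^\infty\big(\|G\|_F^2-\|G''\|_F^2\big)\,\frac{d\eta}{\eta}=2\|G\|_F^2.\tag{5}$$

The matrix $P$ is a proximal point: it minimizes $\langle H,Y\rangle+\|Y-S\|_F^2/(2\eta)$ over $Y\succeq0$. The matrix $2P-S$ is the corresponding reflected proximal step. Identity (5) says that the total relative progress available across all scales of $\eta$ is the same for every problem. Imbalance only determines at which scales it occurs.

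### 3.3 Ramps

**Definition 3.1 (Ramp).** The ramp $R(\eta,m)$ is the following list of $2m$ rates:

$$\eta,\ \eta,\ 2\eta,\ 2\eta,\ 4\eta,\ 4\eta,\ \dots,\ 2^{m-1}\eta,\ 2^{m-1}\eta .$$

Identity (5) concerns a single point $\Theta$, whereas the iterate moves during a ramp. The next result shows that a ramp still collects a fixed share of the progress.

**Theorem 3.3 (Contraction over one ramp).** *Suppose that, at the start of $R(\eta,m)$,*

$$\|G\|_F\le r,\qquad 8\eta\|H\|_F\le r,\qquad \|E\|_F\le2^m\eta .$$

*Then $\|G\|_F^2\le r^2/2$ at its end.*

## 4 Learning time of hidden groups

**Upper bounds.** The *ramp schedule* of radius $D$ runs the ramps

$$R(2^{-m_s}D,\ m_s),\qquad m_s=3+\lceil s/2\rceil,\qquad s=0,1,2,\dots$$

one after another. In units of $D$, it begins $\frac18,\frac18,\frac14,\frac14,\frac12,\frac12,\frac1{16},\frac1{16},\frac18,\dots$ Set $N_n=2n^2+12n$.

**Theorem 4.1 (All groups in polylogarithmic time).** *Under Assumption 2.1, let $\|\Theta_0-\Theta_\star\|_F\le D$, and run spectral descent with the ramp schedule of radius $D$. For every integer $n\ge1$, every even $k\ge N_n$ and every group $I$,*

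$$\|\nabla L(\Theta_k)\|_F\le2^{-n}D,\qquad \mathcal E_I(\Theta_k)\le\frac{2^{-n}D^2}{p(I)}.$$

*In particular, all groups of mass at least $\psi$ have error at most $\varepsilon$ as soon as $n\ge\log_2\big(D^2/(\psi\varepsilon)\big)$.*

The schedule uses neither $\psi$ nor $\varepsilon$, and an overestimate of $D$ enters only through a logarithm. For $D=1$, the theorem gives $1040$ steps when $\psi\varepsilon=10^{-6}$ and $3680$ steps when $\psi\varepsilon=10^{-12}$.

For spectral descent, the minority aware zone of Lezane et al. (2026), with offset $D$, is the set where

$$\|G\|_{\rm nuc}<\psi\sqrt{\operatorname{rank}G}\,\big(\|\Theta\|_F+D\big).$$

It contains every point with $0<\|G\|_F<\psi D$. Hence, after $O(\log^2(1/\psi))$ steps, every even iterate lies in this zone or equals $\Theta_\star$.

Ramps also give a linear rate, and they apply to other losses if the targets are refreshed. Write $\|A\|_H^2=\operatorname{tr}(AHA^\top)$ and $\chi=\|H\|_F/\lambda_{\min}(H)$.

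**Corollary 4.2 (Linear rate and other losses).** *Under Assumption 2.1:*

*(i) From any $\Theta\ne\Theta_\star$, the ramp with $\eta=\|G\|_F/(8\|H\|_F)$ and $m=\lceil\log_2(8\chi)\rceil$ at least halves $\|G\|_F^2$.*

*(ii) Let $F(\Theta)=\sum_ip_i\,\ell_i(\Theta x_i)$, where each $\ell_i$ is $\mu$-strongly convex with $\lambda$-Lipschitz gradient. At the current point $\Theta$, freeze the targets $y_i=\Theta x_i-\nabla\ell_i(\Theta x_i)/\lambda$. Run $\lceil\log_2(4\chi\lambda^2/\mu^2)\rceil$ ramps of type (i) on the resulting square loss. This multiplies the $\|\cdot\|_H$-distance to the minimizer of $F$ by at most $1-\mu/(2\lambda)$.*

Errors accumulate only additively, despite the large steps.

**Theorem 4.3 (Inexact steps and momentum).** *In the setting of Theorem 4.1, let $0\le\delta\le1$. Replace $Q_k$ by any matrix within spectral distance $\delta$ of a polar factor of $G_k+\Delta_k$, where $\|\Delta_k\|_F\le\delta D$. Then*

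$$\|G_{N_n}\|_F\le(2^{-n}+4N_n\delta)\,D,\qquad \|E_{N_n}\|_F\le2\sqrt b\,N_nD .$$

*In particular, Muon with exact polar factors and any momentum $\beta\in[0,1)$ has a prescribed schedule that reaches $\|G\|_F\le2^{1-n}D$ in $O(n^3/(1-\beta))$ steps.*

**Lower bounds.** Consider deterministic optimizers started at $\Theta_0=0$, whose hyperparameters may depend on the iteration, on $\psi$ and on the dimensions.

- An optimizer is *row-wise* if each row of $\Theta_{k+1}$ is a function of the same row of $G_0,\dots,G_k$. This covers sign descent, Adam and AdamW with arbitrary prescribed schedules.
- It is a *span method* if $\Theta_{k+1}\in\operatorname{span}(G_0,\dots,G_k)$. This covers gradient descent with clipping, normalization, momentum or line search, and conjugate gradients.

**Theorem 4.4 (Other geometries need polynomial time).** *Let $N\ge0$ be an integer with $N+1\le\psi^{-1/3}/7$. Let $b=4(N+1)$ and $a\ge1$. For every row-wise optimizer or span method, there are weighted features in the unit ball of $\mathbb R^b$ with $H\succ0$, a group $I$ of mass $\psi$, and a unit vector $w_\star$ with the following property. For every $\Theta_\star$ with first row $w_\star^\top$, the labels $y_i=\Theta_\star x_i$ give*

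$$\mathcal E_I(\Theta_k)\ge\tfrac12\qquad\text{for all }k\le N .$$

Take $a=b$ and any other rows with $\|\Theta_\star\|_F\le2$. Theorem 4.1 then applies to the same data, so the separation holds on a single problem.

**Theorem 4.5 (Limits of spectral descent).** *Let $a=b=2$ and $0<\psi\le1/8$. Take the features $e_1$ and $e_2$, with weights $1-\psi$ and $\psi$, and let $I=\{2\}$.*

*(i) There is an initialization with $\|E_0\|_F\le2$ such that, for every constant rate, $\mathcal E_I(\Theta_k)\ge1/4$ for all $k\le1/(8\sqrt\psi)$. If the rate is at least $4\sqrt\psi$, this holds for all $k$.*

*(ii) Let $N\ge1$ satisfy $96N2^N\psi\le1$. For every prescribed schedule, there is an initialization with $\|E_0\|_F\le2$ such that $\mathcal E_I(\Theta_k)\ge1/4$ for all $k\le N$.*

| Optimizer | Learning rates | Iterations |
|---|---|---|
| Gradient descent, clipping, momentum | any | $\Omega(\psi^{-1/3})$ |
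| Sign descent, Adam, AdamW | any prescribed | $\Omega(\psi^{-1/3})$ |
| Spectral descent | constant | $\Omega(\psi^{-1/2})$ |
| Spectral descent | any prescribed | $\Omega(\log(1/\psi))$ |
| Spectral descent | ramp schedule | $O(\log^2(1/\psi))$ |

*Table 1: Worst-case number of iterations to fit all groups of mass at least $\psi$ to a fixed accuracy $\varepsilon<1/4$, over all dimensions, under Assumption 2.1 with $D=2$.*

The table shows that two ingredients are needed together.

- **The geometry.** A gradient contains $a$ products of $H$ with a vector. A row-wise optimizer uses them separately, whereas the polar factor combines them.
- **The schedule.** Small constant steps move a rare group slowly. Large constant steps can trap the iterates in a two-cycle that leaves the group unfitted. Ramps avoid both problems.

**Remark 4.1 (Shape of the layer).** Some condition on the shape is necessary. For $a=1$, the $UV^\top$ update is normalized gradient descent, and Theorem 4.4 applies to it. Any layer with $a<b$ satisfies the condition after adding $b-a$ outputs with zero labels and zero initial weights, which leaves $D$ unchanged.

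## Appendix A. Auxiliary results and comments

### A.1 General comments

The scope of the results is as follows.

- They concern one layer. We prove nothing about training a deep network end to end, or about applying (2) directly to cross-entropy.
- They count iterations of a general-purpose optimizer. A polar decomposition costs about as much as solving the normal equations, so we do not propose a faster linear solver.
- Theorem 4.3 requires errors polynomially small in $\psi$. It does not cover small minibatches or a fixed number of Newton–Schulz iterations.

Two questions remain: whether the optimal power of $\log(1/\psi)$ is one or two, and what happens when $a$ is a fixed fraction of $b$.

### A.2 Matrix facts

We use three standard facts.

**(F1)** On symmetric matrices, $X\mapsto X_+$ is the Frobenius projection onto the positive semidefinite cone. Hence this map and the reflection $X\mapsto|X|=2X_+-X$ are $1$-Lipschitz, and $\|X_+\|_F^2$ has gradient $2X_+$. Also $XX_+=X_+X=X_+^2$, $X_+\succeq X$ and $|X|\succeq X$.

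**(F2)** If $A,B\succeq0$, then $\langle A,B\rangle\ge0$. If also $A^2\preceq B^2$, then $A\preceq B$ (Bhatia, 1997, Chapter V).

**(F3)** For matrices of the same shape, $\big\||A|-|B|\big\|_F\le\sqrt2\,\|A-B\|_F$ (Araki and Yamagami, 1981). The rectangular case follows by padding with zeros.

Since $S^2=HE^\top EH\preceq\|E\|_F^2H^2$, fact (F2) gives

$$S\preceq\|E\|_F\,H.\tag{6}$$

## Appendix B. Proofs of Sections 3 and 4 and lower bounds

### B.1 Proofs of Section 3

**Proof of Lemma 3.1.** We have $G_{k+1}=G_k-\eta_kQ_kH=Q_k(S_k-\eta_kH)$. Since $Q_k^\top Q_k=I_b$, this gives $G_{k+1}^\top G_{k+1}=(S_k-\eta_kH)^2$, which is (3).

Let $\mathcal M$ be the manifold of pairs $(Q,X)$ with $Q^\top Q=I_b$ and $X$ symmetric. It has dimension $ab$. The analytic map $\pi(Q,X)=QX$ restricts to a diffeomorphism from $\{X\succ0\}$ onto the matrices of rank $b$. Every connected component of $\mathcal M$ meets $\{X\succ0\}$, so the critical points of $\pi$ form a null set. Hence preimages of null sets under $\pi$ are null.

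On matrices of rank $b$, the map $G_k\mapsto G_{k+1}$ is the inverse of this diffeomorphism, followed by the translation $X\mapsto X-\eta_kH$, followed by $\pi$. It therefore also pulls null sets back to null sets. The rank-deficient matrices form a null set. So, for each $k$, the set of $G_0$ whose orbit first loses rank at step $k$ is null. Finally, $\Theta_0\mapsto G_0$ is an affine bijection. ∎

**Proof of Theorem 3.2.** Put $X=S-\eta H$. By (3), the first step gives

$$S'=|X|=2P-X=2P-S+\eta H .$$

The second gives $S''=|S'-\eta H|=|2P-S|$. By (F1),

$$SP=(X+\eta H)P=P^2+\eta HP.\tag{7}$$

Using (7) and its transpose,

$$(S'')^2=S^2-2(SP+PS)+4P^2=S^2-2\eta(HP+PH).$$

This proves (4).

If $Hv=hv$, then $\|Ev\|_2^2=v^\top S^2v/h^2$, so

$$\|E''v\|_2^2=\|Ev\|_2^2-\frac{4\eta}{h}\,v^\top Pv\le\|Ev\|_2^2 .$$

Summing over an orthonormal eigenbasis with weights $1$, $h$ and $h^2$ shows that $\|E\|_F^2$, $2(L-\min L)$ and $\|G\|_F^2$ do not increase.

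Taking traces in (4) gives

$$\|G\|_F^2-\|G''\|_F^2=4\eta\,\langle P,H\rangle.\tag{8}$$

Let $\varphi(\eta)=\|(S-\eta H)_+\|_F^2$. By (F1), $\varphi'(\eta)=-2\langle P,H\rangle$, so the right side of (8) equals $-2\eta\varphi'(\eta)$. We have $\varphi(0)=\|G\|_F^2$, and $\varphi$ vanishes for large $\eta$ by (6). Integration gives (5). ∎

**Proof of Theorem 3.3.** For $0\le j\le m$, let $T_j$ be the value of $S$ after $j$ pairs of steps. Put

$$\tau_j=2^j\eta,\qquad P_j=(T_j-\tau_jH)_+ .$$

We show that $\|P_j\|_F$ starts large, ends at zero, and can fall only when the gradient norm falls.

*The two ends.* Since $(T_0)_+=T_0$, fact (F1) gives

$$\|P_0\|_F\ge\|T_0\|_F-\eta\|H\|_F\ge\|T_0\|_F-r/8.\tag{9}$$

By Theorem 3.2, the bound $\|E\|_F\le\tau_m$ still holds at the end of the ramp. Then (6) gives $T_m\preceq\tau_mH$, so $P_m=0$.

*One pair.* For symmetric $Y$ and $P\succeq0$,

$$\|Y_+\|_F^2\ge2\langle P,Y_+\rangle-\|P\|_F^2\ge2\langle P,Y\rangle-\|P\|_F^2.\tag{10}$$

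Fix $j<m$. By (4) and (F1), $T_{j+1}=|2P_j-T_j|\succeq2P_j-T_j$. With the trace of (7), this gives

$$\langle P_j,T_{j+1}\rangle\ge\langle P_j,2P_j-T_j\rangle=\|P_j\|_F^2-\tau_j\langle P_j,H\rangle .$$

Apply (10) with $Y=T_{j+1}-2\tau_jH$ and $P=P_j$, and then use (8):

$$\|P_{j+1}\|_F^2\ \ge\ \|P_j\|_F^2-6\tau_j\langle P_j,H\rangle\ =\ \|P_j\|_F^2-\frac32\big(\|T_j\|_F^2-\|T_{j+1}\|_F^2\big).$$

*Summation.* Sum over $j<m$, and use $P_m=0$ and (9):

$$\|T_m\|_F^2\le\|T_0\|_F^2-\tfrac23\|P_0\|_F^2\le f(\|T_0\|_F),\qquad f(t)=t^2-\tfrac23\,(t-r/8)_+^2 .$$

The function $f$ is nondecreasing on $[0,\infty)$, and $f(r)=\frac{47}{96}r^2\le r^2/2$. ∎

### B.2 Proofs of the upper bounds

**Proof of Theorem 4.1.** The schedule consists of pairs of equal rates. By Theorem 3.2, $\|E_k\|_F$ and $\|G_k\|_F$ are nonincreasing along even $k$. In particular, $\|E_k\|_F\le D$ for even $k$.

We claim that $\|G\|_F\le r_s:=2^{-s/2}D$ at the start of ramp $s$. For $s=0$, this follows from $\|E_0H\|_F\le D$. Suppose it holds for $s$. Ramp $s$ starts at the rate $\eta=2^{-m_s}D$, and

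$$8\eta\|H\|_F\le2^{-\lceil s/2\rceil}D\le r_s,\qquad 2^{m_s}\eta=D .$$

Theorem 3.3 gives the claim for $s+1$.

The first $2n$ ramps contain $2\sum_{s<2n}(3+\lceil s/2\rceil)=12n+2n^2$ steps, and $r_{2n}=2^{-n}D$. This proves the gradient bound. The group bound follows from (1). ∎

**Proof of Corollary 4.2.** For (i), note that $\|E\|_F\le\|G\|_F/\lambda_{\min}(H)=8\chi\eta\le2^m\eta$, and apply Theorem 3.3 with $r=\|G\|_F$.

For (ii), the function $F$ is $\mu$-strongly convex and $\lambda$-smooth for $\|\cdot\|_H$. Let $\Theta_F$ be its minimizer. The square loss with the frozen targets is minimized at

$$\bar\Theta=\Theta-\lambda^{-1}\nabla F(\Theta)H^{-1},$$

which is a gradient step of size $1/\lambda$ for this norm. Therefore

$$\|\bar\Theta-\Theta_F\|_H\le(1-\mu/\lambda)\|\Theta-\Theta_F\|_H,\qquad\|\Theta-\bar\Theta\|_H\le\|\Theta-\Theta_F\|_H .$$

For every matrix $A$, we have $\lambda_{\min}(H)\|A\|_H^2\le\|AH\|_F^2\le\|H\|_F\|A\|_H^2$. By (i), $t$ ramps thus lead to a point $\Theta^+$ with

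$$\|\Theta^+-\bar\Theta\|_H\le\sqrt{\chi\,2^{-t}}\;\|\Theta-\bar\Theta\|_H .$$

For the stated $t$, the factor is at most $\mu/(2\lambda)$. The triangle inequality concludes. ∎

**Proof of Theorem 4.3.** Write $G_k+\Delta_k=Q_k\tilde S_k$ for the polar decomposition in question, and let $\tilde Q_k$ be the direction actually used. Then

$$G_{k+1}=Q_k(\tilde S_k-\eta_kH)-\Delta_k-\eta_k(\tilde Q_k-Q_k)H .$$

Since $\eta_k\le D/2$ and $\|H\|_F\le1$, the last two terms have total Frobenius norm at most $\frac32\delta D$. Fact (F3) gives

$$\big\|S_{k+1}-|\tilde S_k-\eta_kH|\big\|_F\le\tfrac32\sqrt2\,\delta D,\qquad\|\tilde S_k-S_k\|_F\le\sqrt2\,\delta D .$$

Let $\hat S_k$ follow the exact recursion (3) from $S_0$. That recursion is $1$-Lipschitz by (F1), so

$$\|S_{k+1}-\hat S_{k+1}\|_F\le\|S_k-\hat S_k\|_F+4\delta D .$$

Theorem 4.1 gives $\|\hat S_{N_n}\|_F\le2^{-n}D$, and the gradient bound follows. Each update has Frobenius norm at most $\sqrt b\,D$, which gives the bound on $E_{N_n}$.

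Muon uses a polar factor of $M_k=\beta M_{k-1}+(1-\beta)G_k$, with $M_{-1}=0$. Insert $J$ zero rates before each of the first $N_n$ rates of the ramp schedule. Each nonzero step changes the gradient by at most $D/2$, so all gradients and all $M_k$ have norm at most $N_nD$. The gradient is constant during a pause, so $\|M_k-G_k\|_F\le2N_n\beta^JD$ at each nonzero step. Take

$$J=\left\lceil\frac{\log(10N_n^2\,2^n)}{1-\beta}\right\rceil .$$

The first part applies with $\delta=2N_n\beta^J$, and $4N_n\delta\le2^{-n}$. The number of steps is $(J+1)N_n=O(n^3/(1-\beta))$. ∎

### B.3 Lower bounds

**Proof of Theorem 4.4.** We use the classical tridiagonal quadratic (Nesterov, 2004) and the adversarial rotation of Nemirovsky (1992), and then place a minority inside the resulting covariance.

*The covariance.* Define the symmetric tridiagonal matrix $T$ by

$$z^\top Tz=z_1^2+\sum_{j<b}(z_{j+1}-z_j)^2 .$$

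Then $T\mathbf 1=e_1$ and $\operatorname{tr}T=2b-1$. By Cauchy–Schwarz, $z_j^2\le j\,z^\top Tz$, so $T\succeq b^{-2}I_b$. For an orthogonal matrix $U$ with columns $u_1,\dots,u_b$, put

$$H=\frac{UTU^\top}{4b},\qquad w_\star=\frac{U\mathbf 1}{\sqrt b}.$$

Then $\operatorname{tr}H<1/2$. Also $H\succeq\psi I_b$, because $4b^3=256(N+1)^3\le1/\psi$.

*The rotation.* Let $w_k^\top$ be the first row of $\Theta_k$. Whatever the other rows are, the first row of $G_k$ is the transpose of

$$g_k=Hw_k-\frac{u_1}{4b^{3/2}} .$$

We choose $U$ so that $w_0,\dots,w_N\in\operatorname{span}(u_1,\dots,u_{b/2})$.

For a span method, take $U=I_b$. By induction, $w_k\in\operatorname{span}(e_1,\dots,e_k)$.

For a row-wise optimizer, fix $u_1$ and proceed for $k=0,\dots,N$. Suppose that $u_1,\dots,u_{2k+1}$ are fixed and determine $g_0,\dots,g_{k-1}$, and hence $w_k$. Extend the orthonormal family by $u_{2k+2}$ so that $w_k\in\operatorname{span}(u_1,\dots,u_{2k+2})$, and then by any $u_{2k+3}$. Since $T$ is tridiagonal, $g_k$ depends only on these vectors, and the induction continues. At the end, complete the basis. The claim follows from $2N+2=b/2$.

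*The minority.* Let $v=\sqrt{2/b}\,\sum_{j>b/2}u_j$, a unit vector. Diagonalize $H-\psi vv^\top\succeq0$ as $\sum_j\mu_jz_jz_j^\top$, with unit vectors $z_j$ and $\mu_j>0$. Take the feature $v$ with weight $\psi$, the features $z_j$ with weights $\mu_j$, and the zero feature with the remaining weight $1-\operatorname{tr}H$. Their second moment is $H$. For the group $I$ consisting of $v$ and for $k\le N$,

$$\mathcal E_I(\Theta_k)\ge\langle w_k-w_\star,v\rangle^2=\langle w_\star,v\rangle^2=\tfrac12 .\qquad∎$$

**Proof of Theorem 4.5.** Here $H=\operatorname{diag}(1-\psi,\psi)$ and $\mathcal E_I=\|Ee_2\|_2^2$. For $\sqrt{\psi/(1-\psi)}<c\le1$, consider

$$E_0=\begin{pmatrix}c&1\\ \psi/(1-\psi)&c\end{pmatrix},\qquad G_0=cH+\psi\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Then $\|E_0\|_F\le2$. The eigenvalues of $H^{-1/2}G_0H^{-1/2}$ are $c\pm\sqrt{\psi/(1-\psi)}>0$, so $S_0=G_0$.

*(i)* Take $c=2\sqrt\psi$, so that $0\prec G_0\prec4\sqrt\psi\,H$.

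If $\eta\ge4\sqrt\psi$, then $Q_0=I_2$ and $G_1=G_0-\eta H\prec0$. Hence $Q_1=-I_2$ and $\Theta_2=\Theta_0$. The $(1,2)$ entry of $E_k$ then equals $1$ for all $k$.

If $\eta<4\sqrt\psi$, then $\|E_ke_2\|_2\ge1-k\eta\ge1/2$ for $k\le1/(8\sqrt\psi)$.

*(ii)* Define $c_0=c$ and $c_{k+1}=|c_k-\eta_k|$, and put $\gamma=2^{-N-2}$. The hypothesis reads $\psi\le\gamma/(24N)$.

The map $c\mapsto c_k$ has at most $2^k$ affine pieces, each of slope $\pm1$. So the set $\{c:c_k<\gamma\}$ has measure at most $2^k\gamma$. These measures sum to less than $1/2$ over $1\le k\le N$. We can therefore choose $c\in[1/2,1]$ with $c_k\ge\gamma$ for all $1\le k\le N$.

The sequence $c_kH$ also satisfies (3). By (F1),

$$\|S_k-c_kH\|_F\le\|S_0-cH\|_F\le2\psi\qquad\text{for all }k .$$

Fix $k<N$, and put $X=S_k-\eta_kH$ and $t=c_{k+1}\ge\gamma$. The matrix $X$ is within $2\psi$ of $\pm tH$. By Weyl's inequality, its eigenvalues can be labelled so that

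$$|\lambda_1|\ge t(1-\psi)-2\psi\ge t/2,\qquad|\lambda_2|\le t\psi+2\psi\le3t\psi/\gamma .$$

Thus $|\lambda_2/\lambda_1|\le1/(4N)$. Since $X$ is $2\times2$, we have $|X|=\alpha I_2+\omega X$ for some scalar $\alpha$, where

$$\omega=\frac{|\lambda_1|-|\lambda_2|}{\lambda_1-\lambda_2},\qquad|\omega|\ge1-2\left|\frac{\lambda_2}{\lambda_1}\right|\ge1-\frac1{2N}.$$

As $H$ is diagonal, the off-diagonal entries satisfy $|(S_{k+1})_{12}|=|\omega|\,|(S_k)_{12}|$. Hence $|(S_k)_{12}|\ge\psi\,(1-\frac1{2N})^N\ge\psi/2$ for all $k\le N$, and

$$\|E_ke_2\|_2=\|S_ke_2\|_2/\psi\ge\tfrac12 .\qquad∎$$
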